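# Can the Private Occam's Razor Be Made Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith showed that every finite concept class $\mathcal C$ has an $\epsilon$-differentially private learner whose sample size is proportional to $\log|\mathcal C|$. They also gave a polynomial-time private learner for parities on $d$ bits, with sample size proportional to $d$, and asked whether efficient learners can match the general bound.

We show that this is NP-hard already for sparse parities, and that their parity learner is nearly optimal on this much smaller class. For every $\gamma>0$, parities of at most $d^\gamma$ variables are privately learnable from $O(d^\gamma\log d/(\epsilon\alpha))$ examples. A polynomial-time private learner needs more than $d^{1-\gamma}/(\epsilon\alpha)$ examples unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The learner may output any circuit, and the assumption is necessary. If the polynomial hierarchy does not collapse, the bound holds even when the private output is post-processed in unlimited time.

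Over large fields we obtain a gap that is caused by the combination of privacy and efficiency. Sparse hyperplanes over $\mathbb F_{2^d}$ can be learned efficiently from $O(d)$ examples and privately from $O(d^{1+\gamma})$. Doing both takes more than $d^{2-\gamma}$ examples, and $O(d^2)$ suffice.

## 1 Introduction

A learner that works on sensitive records should use few of them, run quickly, and reveal little about any one of them. Kasiviswanathan et al. [KLNRS] began the study of these requirements under differential privacy [DMNS]. Their private version of Occam's razor learns a class $\mathcal C$ to error $\alpha$ from $O(\log|\mathcal C|/(\epsilon\alpha))$ examples, in time that may be exponential. Their learner for parities takes polynomial time and $O(d/(\epsilon\alpha))$ examples. They asked whether, for the classes one meets in practice, the first sample bound can be had with the second kind of running time.

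**Sparse parities.** The two results pull apart on parities that depend on only $k$ of the $d$ attributes. Occam's razor then needs about $k\log d$ examples, while the parity learner still needs about $d$. It is NP-hard to find a consistent sparse parity, but that fact does not settle the question. A learner is free to output a dense parity or any other circuit, and there are formal barriers to proving such *improper* learning NP-hard [ABX].

We show that privacy removes most of this freedom. However long its hypothesis is, a private learner with few examples can put only a little information into it. This is enough for a reduction from satisfiability.

### 1.1 Our Contributions

Throughout, privacy means pure $\epsilon$-differential privacy, as in [KLNRS]. The failure probability is $1/10$, and $\gamma>0$ is an arbitrarily small constant.

**(1) A Nearly Tight Lower Bound for Sparse Parities.** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient private algorithm learns $d^\gamma$-sparse parities from $d^{1-\gamma}/(\epsilon\alpha)$ examples. If NP has no randomized subexponential-time algorithms, the same holds for polylogarithmic sparsity.

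**(2) Hardness with Unlimited Post-processing.** Let a polynomial-time private algorithm publish a string, which an all-powerful analyst turns into a hypothesis. The bound for $d^\gamma$-sparse parities still holds, unless the polynomial hierarchy collapses.

**(3) A Quadratic Cost for Combining Privacy and Efficiency.** Over a field of size $Q=2^b$, the lower bound grows by a factor of $\log Q$. For large $Q$ we give an efficient private learner that nearly matches it. An efficient non-private learner does not pay this factor.

For constant $\epsilon$ and $\alpha$, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the sample sizes are as follows.

| Class (sparsity $d^\gamma$) | Efficient | Private | Efficient and private |
|---|---|---|---|
| Parities | $O(d)$ | $O(d^\gamma\log d)$ | between $d^{1-\gamma}$ and $O(d)$ |
| Hyperplanes over $\mathbb F_{2^d}$ | $O(d)$ | $O(d^{1+\gamma})$ | between $d^{2-\gamma}$ and $O(d^2)$ |

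#### 1.1.1 Implications

**Making the razor efficient is equivalent to solving NP.** If $\mathsf{NP}\subseteq\mathsf{BPP}$, the Occam bound for sparse parities is attainable in polynomial time (Proposition 4.3). Otherwise, no efficient private learner attains any fixed polynomial in that bound.

**The expensive step cannot be left to the analyst.** Many private algorithms take cheap noisy measurements and then fit a model to them at great cost. By (2), no method of this form matches the Occam bound if all the measuring precedes the expensive computation.

**Two easy requirements can be hard together.** For sparse hyperplanes, efficiency alone and privacy alone are each compatible with the Occam bound. Together they nearly square it.

Our bounds concern polynomial sample sizes. They do not separate efficient learnability from efficient private learnability. The proof also does not apply to $(\epsilon,\delta)$-privacy with inverse-polynomial $\delta$.

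#### 1.1.2 Techniques

We start from a linear system $Bv=t$ that either has a very sparse solution or has only dense ones. An example consists of shares of its label, and a set of shares determines the label exactly when it supports a solution. Each share is masked using its own short key.

If a sparse solution exists, the label is a sparse parity of the example, and that parity involves only a few keys. If not, a Fourier calculation shows that each fixed hypothesis is useful for only an exponentially small fraction of the key vectors. Privacy limits how much the data can raise the probability of any hypothesis, so the learner fails. Running the learner and testing its output therefore distinguishes the two cases.

### 1.2 Related Work

Beimel, Brenner, Kasiviswanathan and Nissim [BBKN] separated the sample complexities of efficient and inefficient *proper* private learners, using a class built from a pseudorandom generator. Bun and Zhandry [BZ] used order-revealing encryption to build an efficiently learnable class with no efficient private learner. Their gap is larger than ours and covers approximate privacy, but it needs a specially designed class and strong cryptographic assumptions.

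The closest result on parities is that of Georgiev and Hopkins [GH]. Assuming $\mathsf{RP}\ne\mathsf{NP}$, they show that an efficient private learner that outputs a parity cannot match the generic learner's dependence on a very small failure probability. Our bound concerns the dimension, holds at constant failure probability, and allows arbitrary hypotheses.

Without privacy, learning $k$-sparse parities efficiently from $\mathrm{poly}(k,\log d)$ examples is a long-standing problem; see [BGGS] for hardness with restricted hypotheses. We do not resolve that problem. Blanc, Koch, Strassle and Tan [BKST] obtained tradeoffs between time and samples for improper learners from NP-hardness. Their class encodes NP witnesses. From $\mathsf{RP}\ne\mathsf{NP}$ they rule out logarithmic sample size, and their polynomial bounds need stronger assumptions. They raise the question of treating familiar classes, which (1) does in the private setting.

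The idea of masking secret shares, so that a successful hypothesis must know many masks, is due to Hirahara [Hir]. He used it to prove NP-hardness of learning by short programs. We use linear masks so that the concept is a parity, and we let privacy replace the restriction on hypothesis length. That replacement is a packing argument [HT, BBKN], in the spirit of the link between private learning and one-way communication [BNS, FX]. The sharing scheme is the standard one for span programs [KW]. The sources of the gap construction for linear systems are given in Appendix A.

## 2 Preliminaries

Logarithms are base 2. The *weight* $|v|$ of a vector is its number of nonzero entries. We write $\mathbb F$ for the field of size $Q$, a power of two, and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ for the trace.

### 2.1 Differential Privacy

**Definition 2.1** ([DMNS]). An algorithm $\mathcal A$ is *$\epsilon$-private* if $\Pr[\mathcal A(z)\in S]\le e^\epsilon\Pr[\mathcal A(z')\in S]$ for every set $S$ and all databases $z,z'$ that differ in one entry.

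If the databases differ in $j$ entries, the same inequality holds with $e^{\epsilon j}$. Applying any function to the output preserves privacy. Privacy is required on all databases, including those consistent with no concept.

### 2.2 Preliminaries from Learning Theory

An algorithm *learns $\mathcal C$ to error $\alpha$ from $n$ examples* if the following holds for every $c\in\mathcal C$ and every distribution on the domain. Given $n$ independent examples labeled by $c$, with probability at least $9/10$ it outputs $h$ with $\Pr_x[h(x)\ne c(x)]\le\alpha$.

An *efficient learner* runs in polynomial time on every database and outputs a Boolean circuit. An *efficient encoder* runs in polynomial time on every database and outputs a string $w$. Its hypothesis is $h_w$, for some map $w\mapsto h_w$ that need not be computable.

**Definition 2.2.** For $r\in\mathbb F^d$, let $c_r(x)=0$ if $\langle r,x\rangle=0$, and $c_r(x)=1$ otherwise. The class $\mathsf{SPARSE}_{Q,k}$ consists of the concepts $c_r$ with $|r|\le k$.

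For $Q=2$ these are the $k$-sparse parities. The class has at most $(dQ)^k$ members. The generic learner [KLNRS, Theorem 3.4 and the remark after it] therefore learns it privately from $O(k\log(dQ)/(\epsilon\alpha))$ examples.

All parameters are efficiently computable functions of $d$. We assume that $\epsilon\le1$, that $\alpha\le1/20$, and that $\log Q$, $1/\epsilon$ and $1/\alpha$ are polynomially bounded.

### 2.3 Preliminaries from Complexity Theory

A *formula of size $\ell$* is a 3-CNF with $\ell\ge16$ variables and at most $\ell$ clauses, each on three distinct variables. Satisfiability of such formulas is NP-complete, by padding. Appendix A proves the following.

**Proposition 2.3.** Given a formula of size $\ell$ and integers $a\ge1$ and $1\le m\le\ell$, put
$$N=\ell^{(a+3)(m+2)},\qquad K=\ell^{a+5},\qquad W=\ell^{am}.$$
In time $\mathrm{poly}(N)$ one can construct a system $Bv=t$ over $\mathbb F_2$ in $N$ unknowns with these properties. If the formula is satisfiable, some solution has weight at most $K$. Otherwise no solution has weight at most $W$.

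We also use the *Statistical Difference* problem: given two sampling circuits, decide whether their output distributions are at distance at least $2/3$ or at most $1/3$. It lies in $\mathsf{SZK}\subseteq\mathsf{coAM}$ (see [SV]). If $\mathsf{NP}\subseteq\mathsf{coAM}$, the polynomial hierarchy collapses [BHZ].

## 3 Impossibility of an Efficient Private Occam's Razor

**Theorem 3.1 (Main Lower Bound).** Fix $\gamma\in(0,1)$, and consider $\epsilon$-private algorithms that learn $\mathsf{SPARSE}_{Q,k}$ to error $\alpha$ from
$$n\le\frac{d^{1-\gamma}\log Q}{\epsilon\alpha}$$
examples.

1. If there is such an efficient learner for $k=d^\gamma$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.
2. If there is such an efficient encoder for $k=d^\gamma$, then $\mathsf{NP}\subseteq\mathsf{SZK}$, and the polynomial hierarchy collapses.
3. If for every constant $c$ there is such an efficient learner for $k=(\log d)^c$, then $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{\ell^\delta})$ for every $\delta>0$, where $\ell$ is the input length.

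The theorem follows from three lemmas about one family of distributions.

### 3.1 Masked Shares

Fix a binary system $Bv=t$ with columns $B_1,\dots,B_N$. Set
$$\lambda=\lceil\log N\rceil+3,\qquad d=N(\lambda+1)+1.$$
Write a point of $\mathbb F^d$ as $x=(x_1,\dots,x_N,u,y)$, where $x_i\in\mathbb F^\lambda$, $u\in\mathbb F^N$ and $y\in\mathbb F$. A *key* is a tuple $s=(s_1,\dots,s_N)$ with $s_i\in\mathbb F^\lambda$. For $v\in\mathbb F^N$, let $v\circ s=(v_1s_1,\dots,v_Ns_N)$.

> **The distribution $\mathcal X_s^b$, for a key $s$ and a bit $b$**
>
> 1. Choose $x_1,\dots,x_N$ uniformly. Choose a uniform vector $g$ over $\mathbb F$, with one entry per row of $B$.
> 2. Set $u_i=\langle g,B_i\rangle+\langle s_i,x_i\rangle$ for each $i$.
> 3. If $b=0$, let $\eta=0$. If $b=1$, choose $\eta$ uniformly from $\mathbb F\setminus\{0\}$.
> 4. Set $y=\langle g,t\rangle+\eta$, and output $(x_1,\dots,x_N,u,y)$.

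For $p\in(0,1]$, define a distribution $\mathcal D_{s,p}$ on labeled examples. With probability $1-p$ it outputs $(0,0)$. Otherwise it chooses a uniform bit $b$ and outputs $(x,b)$ with $x\sim\mathcal X_s^b$. Sampling from it does not require a solution of the system.

For any $\xi=(\omega_1,\dots,\omega_N,v,c)\in\mathbb F^d$, the construction gives
$$\langle\xi,x\rangle=\sum_i\langle\omega_i+v_is_i,\,x_i\rangle+\langle g,\,Bv+ct\rangle+c\eta.\tag{1}$$

**Lemma 3.2 (Realizability).** If $Bv=t$ and $|v|\le K$, then for every $s$ the labels of $\mathcal D_{s,p}$ are given by a concept $c_r$ with $|r|\le K(\lambda+1)+1$.

*Proof.* Take $r=(v\circ s,v,1)$. The field has characteristic two, so (1) gives $\langle r,x\rangle=\eta$. Also $c_r(0)=0$. ∎

### 3.2 No Private Algorithm Predicts When All Solutions Are Dense

The *advantage* of $h:\mathbb F^d\to\{0,1\}$ is
$$\mathrm{adv}_s(h)=\Pr_{x\sim\mathcal X_s^1}[h(x)=1]-\Pr_{x\sim\mathcal X_s^0}[h(x)=1].$$
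For a uniform bit $b$ and $x\sim\mathcal X_s^b$, we have $h(x)=b$ with probability $(1+\mathrm{adv}_s(h))/2$.

**Lemma 3.3 (Fixed Hypotheses).** Suppose $Bv=t$ has no binary solution of weight at most $W$. Then for every function $h$ and a uniform key $s$,
$$\mathbb E_s[\mathrm{adv}_s(h)^2]\le4Q^{-W}.$$

*Proof.* Expand $h(x)=\sum_\xi\hat h(\xi)(-1)^{\mathrm{Tr}\langle\xi,x\rangle}$. By Parseval's identity, $\sum_\xi\hat h(\xi)^2\le1$.

By (1), the character indexed by $\xi=(\omega,v,c)$ has mean zero under both distributions unless $\omega=v\circ s$ and $Bv=ct$. When both equations hold, its mean under $\mathcal X_s^0$ is 1. Its mean under $\mathcal X_s^1$ is then 1 if $c=0$, and $-1/(Q-1)$ otherwise. Hence
$$\mathrm{adv}_s(h)=-\frac{Q}{Q-1}\sum_{(v,c)\in I}\hat h(v\circ s,v,c),\qquad I=\{(v,c):c\ne0,\ Bv=ct\}.$$

Every $(v,c)\in I$ has $|v|>W$. To see this, take an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes 1, and apply it to each entry of $v/c$. The result is a binary solution whose support lies in that of $v$. Moreover $t\ne0$, so $v$ determines $c$. At most $(NQ)^j$ vectors have weight $j$, and $Q^\lambda\ge2NQ^2$. Therefore
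$$\sum_{(v,c)\in I}Q^{-\lambda|v|}\le\sum_{j>W}(2Q)^{-j}\le Q^{-W}.$$

The Cauchy–Schwarz inequality now gives
$$\mathrm{adv}_s(h)^2\le4Q^{-W}\sum_{(v,c)\in I}Q^{\lambda|v|}\,\hat h(v\circ s,v,c)^2.$$
For fixed $v$, the vector $v\circ s$ is uniform on a set of size $Q^{\lambda|v|}$. So the term indexed by $(v,c)$ has expectation at most $\sum_\omega\hat h(\omega,v,c)^2$. These bounds sum to at most 1. ∎

**Lemma 3.4 (Private Hypotheses).** Keep the assumption of Lemma 3.3. Let $\mathcal A$ be any $\epsilon$-private algorithm, with no limit on running time. For a uniform key $s$ and $z\sim\mathcal D_{s,p}^{\,n}$,
$$\mathbb E\big[\mathrm{adv}_s(\mathcal A(z))^2\big]\le4e^{2\epsilon pn}Q^{-W}.$$

*Proof.* Let $z^0$ consist of $n$ copies of $(0,0)$. Let $J$ count the entries of $z$ drawn from the second branch of $\mathcal D_{s,p}$. Then $z$ and $z^0$ differ in at most $J$ entries, and $J$ is binomial with parameters $n,p$ for every key. For all $s$ and $h$, privacy gives
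$$\Pr[\mathcal A(z)=h\mid s]\le\mathbb E[e^{\epsilon J}]\cdot\Pr[\mathcal A(z^0)=h].$$
Since $\epsilon\le1$, we have $\mathbb E[e^{\epsilon J}]=(1+p(e^\epsilon-1))^n\le e^{2\epsilon pn}$. Multiply by $\mathrm{adv}_s(h)^2$, sum over $h$, and average over $s$. The distribution of $\mathcal A(z^0)$ does not depend on $s$, so Lemma 3.3 applies to each $h$. ∎

### 3.3 The Reduction

*Proof of Theorem 3.1.* Let $\mathcal A$ be the assumed algorithm, and take a formula of sufficiently large size $\ell$. Apply Proposition 2.3 with $a=\lceil10/\gamma\rceil$ and some $m\ge a$. Then
$$W\ge N^{1-5/a}\ge N^{1-\gamma/2},\qquad K\le N^{2/a}\le N^{\gamma/2}.$$
Define $d$ as in Section 3.1. Since $N\le d=O(N\log N)$, we have $K(\lambda+1)+1\le d^\gamma$ and $d^{1-\gamma}=o(W)$. Let $p$ be the power of two with $20\alpha\le p<40\alpha$; note that $p\le1$.

> **The experiment $\mathcal P_b$, for a bit $b$**
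>
> 1. Choose a uniform key $s$ and a database $z\sim\mathcal D_{s,p}^{\,n}$.
> 2. Compute $w=\mathcal A(z)$.
> 3. Draw a fresh $x\sim\mathcal X_s^b$, and output $(w,x)$.

The experiment takes time $\mathrm{poly}(N)$. Any test on pairs $(w,x)$ can be written as $h_w(x)$, and
$$\Pr_{\mathcal P_1}[h_w(x)=1]-\Pr_{\mathcal P_0}[h_w(x)=1]=\mathbb E[\mathrm{adv}_s(h_w)].\tag{2}$$

*Suppose the formula is satisfiable.* By Lemma 3.2, the learning guarantee applies for every key. With probability at least $9/10$, the learner's hypothesis has error at most $\alpha$. Its error on the second branch is then at most $\alpha/p\le1/20$, so its advantage is at least $9/10$. An advantage is never below $-1$. For the learner's own hypotheses, (2) is therefore at least $0.81-0.1=0.71$.

*Suppose the formula is unsatisfiable.* For every map $w\mapsto h_w$, the algorithm $z\mapsto h_{\mathcal A(z)}$ is $\epsilon$-private. Also
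$$2\epsilon pn\le80\,d^{1-\gamma}\log Q=o(W\log Q).$$
By Lemma 3.4, the absolute value of (2) is at most $2Q^{-W/4}$ for every test.

For part 1, take $m=a$, so that $N=\mathrm{poly}(\ell)$. Choose $b$ at random, run $\mathcal P_b$, and accept if the circuit $w$ outputs $b$ on $x$. Treat a malformed circuit as the constant 0. The acceptance probability is at least $0.855$ for satisfiable formulas and $1/2+o(1)$ for unsatisfiable ones. Repetition gives a BPP algorithm.

For part 2, again take $m=a$. The distance between $\mathcal P_0$ and $\mathcal P_1$ is at least $0.71$ in the first case and $o(1)$ in the second. Sampling these distributions does not involve evaluating $h_w$. We have thus reduced satisfiability to Statistical Difference.

For part 3, fix $\delta\in(0,1)$ and take $m=\lceil\ell^\delta\rceil$. Then $\log d\ge\ell^\delta$, so $K(\lambda+1)+1\le(\log d)^c$ for $c=(a+5)/\delta+2$. The algorithm from part 1 now takes time $2^{O(\ell^\delta\log\ell)}$. Since $\delta$ is arbitrary and satisfiability is NP-complete, the claim follows. ∎

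*Remark.* Weak learning is also hard. Suppose an efficient private learner uses $d^{1-\gamma}\log Q/\epsilon$ examples and reaches error $1/2-1/\mathrm{poly}(d)$ with probability $1/\mathrm{poly}(d)$. Run it repeatedly with $p=1$, estimating each advantage from fresh examples. In the unsatisfiable case, Lemma 3.4 and Markov's inequality show that a noticeable advantage is exponentially unlikely. So the conclusion of part 1 still follows.

## 4 Learners That Match the Lower Bound

For $Q=2$, the learner of [KLNRS, Theorem 4.4] uses $O(d/(\epsilon\alpha))$ examples, so Theorem 3.1 is tight up to the factor $d^\gamma$. This section gives a corresponding bound for large fields, and then shows that the complexity assumption is needed.

### 4.1 An Efficient Private Learner for Hyperplanes

The parity learner relies on each example cutting the solution space by at most half. An equation over $\mathbb F$ can cut it by a factor of $Q$. We adapt that learner by keeping one random bit of each equation.

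> **A private learner for hyperplanes**
>
> 1. Select each example independently with probability $p$, where $p$ is the power of two in $(\epsilon/6,\epsilon/3]$.
> 2. For each selected example $(x,0)$, choose a fresh uniform $\eta\in\mathbb F$ and impose the equation $\mathrm{Tr}(\eta\langle r,x\rangle)=0$ on $r\in\mathbb F^d$.
> 3. Solve this homogeneous system over $\mathbb F_2$, and output $c_r$ for a uniform solution $r$.

**Theorem 4.1.** If $Q\ge40/\alpha$, this algorithm is an efficient $\epsilon$-private learner for $\mathsf{SPARSE}_{Q,d}$ with $O(d\log Q/(\epsilon\alpha))$ examples.

*Proof.* For privacy, fix one position of the database and all random choices for the other positions. Let $V$ be the solution space of their equations. The remaining entry imposes at most one binary equation, and does so with probability at most $p$. Whatever that entry is, each $r\in V$ is chosen with probability between $(1-p)/|V|$ and $(1+p)/|V|$, and no other $r$ is chosen. The ratio of these bounds is at most $1+3p\le e^\epsilon$.

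For utility, let the target be $c_{r^*}$. Call $r$ *bad* if the points with $c_{r^*}(x)=0$ and $c_r(x)=1$ have mass above $\alpha/2$. Each example eliminates a given bad $r$ with probability at least $p\alpha/4$. Some bad $r$ survives with probability at most $Q^de^{-np\alpha/4}$, which is at most $1/20$ for the stated sample size.

The final solution space contains every $\mathbb F$-multiple of $r^*$. Thus, if $\langle r^*,x\rangle\ne0$, the value $\langle r,x\rangle$ is uniform in $\mathbb F$. The points with $c_{r^*}(x)=1$ and $c_r(x)=0$ therefore have expected mass at most $1/Q$. This mass exceeds $\alpha/2$ with probability at most $2/(\alpha Q)\le1/20$. ∎

**Corollary 4.2.** Let $Q=2^d$ and $k=d^\gamma$, and let $\epsilon,\alpha$ be constants. Then $\mathsf{SPARSE}_{Q,k}$ is learnable efficiently from $O(d)$ examples, privately from $O(d^{1+\gamma})$, and efficiently and privately from $O(d^2)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it is not learnable efficiently and privately from $d^{2-\gamma}$ examples.

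*Proof.* Only the first claim remains to be shown. Predict 0 exactly on the span of the examples labeled 0. This rule errs only on a point labeled 0 that lies outside the span. Among any $n+1$ examples, at most $d$ of those labeled 0 lie outside the span of the others labeled 0. By symmetry, the expected error is at most $d/(n+1)$. Markov's inequality shows that $n\ge10d/\alpha$ suffices. ∎

### 4.2 Necessity of the Assumption

**Proposition 4.3.** If $\mathsf{NP}\subseteq\mathsf{BPP}$, then $\mathsf{SPARSE}_{Q,k}$ has an efficient $\epsilon$-private learner with $O(k\log(dQ)/(\epsilon\alpha))$ examples.

*Proof.* Let $A=\lceil8/\epsilon\rceil+1$. To a $k$-sparse vector $r$ that misclassifies $j$ examples, assign the integer $I_r=A^{n-j}(A-1)^j$. Sampling $r$ in proportion to $I_r$ is the generic learner with privacy parameter $\Theta(\epsilon)$, and it is $\epsilon/4$-private. For the stated sample size it fails with probability at most $1/20$.

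This amounts to sampling a uniform pair $(r,i)$ with $1\le i\le I_r$, and such pairs are recognizable in polynomial time. With an NP oracle, one can generate an exactly uniform witness of any NP relation in polynomial time, with constant probability of success [BGP]. Repeat that procedure, replace the oracle by an amplified BPP algorithm, and use $r=0$ if no valid pair is produced. This achieves statistical distance $2^{-T}$ from the desired distribution, for any polynomial $T$.

Every $k$-sparse vector has probability at least $2^{-n}(dQ)^{-k}$ under the desired distribution. For large enough $T$, all probabilities therefore change by factors within $e^{\pm\epsilon/4}$. The resulting learner is $\epsilon$-private and fails with probability at most $1/10$. ∎

## A A Gap for Sparse Solutions of Linear Systems

Hardness of approximating the sparsest solution goes back to Arora, Babai, Stern and Sweedyk [ABSS]. Tables constrained by low-degree power sums, and their splitting clause by clause, come from the recent polynomial-factor hardness proof for decoding and lattice problems [OAI]; see also Gao's account of Song's reduction [Gao]. We need a gap exponent close to 1. To get it we use the encoding of Parvaresh and Vardy [PV], and we count roots of a determinant with multiplicity, as in [GK]. The proposition is only a tool here, and we claim no priority for it.

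Put $R=\ell^a$, so that $W=R^m$, and put $\Delta=2mR\ell$. Let $q$ be the power of two with $4\Delta\le q<8\Delta$. Then $32\le q\le\ell^{a+3}$. Let $F=\mathbb F_q$, and let $E=F(\theta)$ be an extension of degree $\ell$. These fields can be built in deterministic polynomial time [Sho]. Write $\bar E$ for the algebraic closure of $E$.

We use the convention $0^0=1$ and the following consequence of Vandermonde's determinant.

**(V)** If a set $S\subset\bar E$ has at most $J$ elements and $\sum_{u\in S}u^j=0$ for all $0\le j<J$, then $S$ is empty.

### A.1 Tables

For $0\le j<W$ with base-$R$ digits $j_0,\dots,j_{m-1}$, and for $w\in F^m$, write $w^{[j]}=\prod_e w_e^{j_e}$. A *table* is a function $T:F\times F^m\to\mathbb F_2$. It is *admissible* if the following two conditions hold.

1. For all $0\le i,j<W$, there is a polynomial $\mu_{ij}\in F[X]$ of degree at most $\Delta$ such that
$$\mu_{ij}(x)=\sum_wT(x,w)\,w^{[i]}w^{[j]}\qquad\text{for all }x\in F.$$
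2. The value $\mu_{ij}(\theta)$ depends only on $i+j$.

By interpolation, these are homogeneous $\mathbb F_2$-linear conditions on $T$. For an admissible table, define an $\bar E$-linear functional $\Lambda_T$ on polynomials of degree at most $2W-2$ by $\Lambda_T(Y^{i+j})=\mu_{ij}(\theta)$. It depends linearly on $T$.

**Lemma A.1.** For each $u\in E$, there is an admissible table $T$ of weight $q$ such that $\Lambda_T$ is evaluation at $u$.

*Proof.* For $0\le e<m$, let $f_e\in F[X]$ have degree below $\ell$ and satisfy $f_e(\theta)=u^{R^e}$. Set $T(x,w)=1$ exactly when $w=(f_0(x),\dots,f_{m-1}(x))$. Then $\mu_{ij}=\prod_ef_e^{i_e+j_e}$ has degree at most $\Delta$, and $\mu_{ij}(\theta)=u^{i+j}$. ∎

**Lemma A.2.** Let $T$ be admissible with $|T|\le W$. There is a set $S\subset\bar E$, closed under conjugation over $E$, such that $|S|\le2|T|/q$ and
$$\Lambda_T(f)=\sum_{u\in S}f(u)\qquad\text{whenever }\deg f<W.$$

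*Proof.* Let $\rho$ be the rank of the $W\times W$ matrix $M(X)=(\mu_{ij}(X))$ over $F(X)$. If $\rho=0$, take $S=\emptyset$. Otherwise fix a nonzero $\rho\times\rho$ minor. It has degree at most $\rho\Delta$.

For $x\in F$, the matrix $M(x)$ is a sum of $|T(x,\cdot)|$ matrices of rank one. Constant row operations on the chosen submatrix therefore make at least $\rho-|T(x,\cdot)|$ of its rows vanish at $x$. So the minor vanishes at $x$ to at least that order. Summing over $x$ gives $q\rho-|T|\le\rho\Delta$, and hence
$$\rho\le2|T|/q\le W/16.$$

The matrix $M(\theta)$ has rank at most $\rho$, so its first $\rho+1$ rows are dependent. This gives a nonzero $P\in E[Y]$ of degree at most $\rho$ with $\Lambda_T(PY^j)=0$ for all $0\le j<W$. Consequently, on polynomials of degree below $W$, the functional $\Lambda_T$ factors through a functional $\Lambda$ on the ring $\bar E[Y]/(P)$.

Because $T$ is binary, $\mu_{jj}$ and $\mu_{j0}^2$ agree on $F$. Their degrees are below $q$, so they are equal. Hence $\Lambda_T(Y^{2j})=\Lambda_T(Y^j)^2$. Each element of the quotient ring has a representative whose square has degree below $W$. It follows that $\Lambda(f^2)=\Lambda(f)^2$ throughout the ring. In particular, $\Lambda$ vanishes on nilpotents and takes values in $\{0,1\}$ on idempotents.

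The Chinese remainder theorem gives an idempotent $e_u$ for each distinct root $u$ of $P$, such that $f-\sum_uf(u)e_u$ is nilpotent for every $f$. The set $S=\{u:\Lambda(e_u)=1\}$ thus satisfies the required identity, and $|S|\le\rho$.

The first $W$ power sums of $S$ lie in $E$, so every conjugate of $S$ over $E$ has the same ones. Applying (V) to the symmetric difference shows that the conjugate equals $S$. ∎

### A.2 Clauses

Fix an $\mathbb F_2$-linear surjection $\pi:E\to\mathbb F_2^\ell$, and regard $\pi(u)$ as an assignment. Let $C$ be a clause, and let $\tau$ be one of the seven satisfying assignments to its variables. Let $V_{C,\tau}$ be the set of $u\in E$ for which $\pi(u)$ agrees with $\tau$.

**Lemma A.3.** One can efficiently find $f_{C,\tau}=c+c_0Y+c_1Y^2+c_2Y^4+c_3Y^8\in E[Y]$ with $f_{C,\tau}(E)=V_{C,\tau}$.

*Proof.* Write $V_{C,\tau}=c+V$, where $V$ has codimension 3 over $\mathbb F_2$. The map $L=\sum_{i=0}^3c_iY^{2^i}$ is $\mathbb F_2$-linear. The condition $L(E)\subseteq V$ imposes $3\log|E|$ homogeneous linear equations on the $4\log|E|$ bits of its coefficients. Choose a nonzero solution. Then $L$ has at most eight roots, so its image has codimension at most 3 and must equal $V$. ∎

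*Proof of Proposition 2.3.* The unknowns are the entries of a table $T_0$ and of one table $T_{C,\tau}$ for each pair $(C,\tau)$. We require that all tables be admissible, that $\Lambda_{T_0}(1)=1$, and that
$$\Lambda_{T_0}(Y^j)=\sum_\tau\Lambda_{T_{C,\tau}}\big(f_{C,\tau}^{\,j}\big)\qquad\text{for every clause }C\text{ and }0\le j<W/8.\tag{3}$$
These are linear equations over $\mathbb F_2$ in at most $8\ell q^{m+1}\le N$ unknowns. Pad with zero columns to reach $N$. The construction takes time $\mathrm{poly}(N)$.

Suppose $\pi(u)$ satisfies the formula. Use Lemma A.1 to let $T_0$ represent $u$. For each $C$, choose $\tau$ and $z\in E$ with $f_{C,\tau}(z)=u$, and let $T_{C,\tau}$ represent $z$. Set all other tables to zero. This is a solution of weight at most $(\ell+1)q\le K$.

Conversely, take a solution of weight at most $W$. Lemma A.2 gives sets $S_0$ and $S_{C,\tau}$ of total size at most $W/16$. Since $\Lambda_{T_0}(1)=1$, the set $S_0$ has odd size. It is a union of conjugacy classes, so it contains an element $u$ of odd degree over $E$. Put
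$$\bar u=\mathrm{Tr}_{E(u)/E}(u).$$
We show that $\pi(\bar u)$ satisfies every clause $C$.

List the elements of $S_0$ together with the values $f_{C,\tau}(z)$, for all $\tau$ and all $z\in S_{C,\tau}$. By (3) and (V), no element occurs an odd number of times in this list. Hence, for some $\tau$, the set $\{z\in S_{C,\tau}:f_{C,\tau}(z)=u\}$ has odd size. This set is closed under conjugation over $E(u)$, so it contains some $z$ of odd degree over $E(u)$.

Let $E'=E(u,z)$. Both $[E':E(u)]$ and $[E':E]$ are odd. The trace from $E'$ to $E$ therefore sends $u$ to $\bar u$ and fixes each element of $E$. It is also $E$-linear and commutes with squaring. Applying it to $u=f_{C,\tau}(z)$ gives
$$\bar u=f_{C,\tau}\big(\mathrm{Tr}_{E'/E}(z)\big)\in V_{C,\tau}.$$
Thus $\pi(\bar u)$ satisfies $C$. Since $\bar u$ does not depend on $C$, the formula is satisfiable. ∎

## References

- [ABSS] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
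- [ABX] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS 2008.
- [BBKN] A. Beimel, H. Brenner, S. Kasiviswanathan, K. Nissim. Bounds on the sample complexity for private learning and private data release. *Machine Learning*, 2014.
- [BGGS] A. Bhattacharyya, A. Gadekar, S. Ghoshal, R. Saket. On the hardness of learning sparse parities. arXiv:1511.08270.
- [BGP] M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 2000.
- [BHZ] R. Boppana, J. Håstad, S. Zachos. Does co-NP have short interactive proofs? *IPL*, 1987.
- [BKST] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
- [BNS] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.
- [BZ] M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. arXiv:1505.00388.
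- [DMNS] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [FX] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. arXiv:1402.6278.
- [Gao] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.
- [GH] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. arXiv:2211.00724.
- [GK] V. Guruswami, S. Kopparty. Explicit subspace designs. FOCS 2013.
- [Hir] S. Hirahara. NP-hardness of learning programs and partial MCSP. FOCS 2022.
- [HT] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLNRS] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? arXiv:0803.0924.
- [KW] M. Karchmer, A. Wigderson. On span programs. Structure in Complexity Theory, 1993.
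- [OAI] OpenAI. Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem. 2026.
- [PV] F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS 2005.
- [Sho] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 1990.
- [SV] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 2003.
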